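\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}

\title{Tensor Onion: Completing High-Order Overcomplete CP Tensors\\ from $O(dnr)$ Entries via Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order-$d$ tensor of side $n$ and CP-rank $r$ has about $dnr$ parameters. Known polynomial-time completion guarantees use $\Omega(r^2)$ entries, even when the entries may be chosen, and this is far more than $dnr$ for highly overcomplete tensors. We show that the order decides whether the gap can be closed. Our nonadaptive polynomial-time algorithm completes every tensor with pairwise separated rank one terms and moderate dynamic range from $dnr^{1+o(1)}$ entries once $d\gg\log r$. It finds places where one term is much larger than the rest and peels that term off. For Gaussian factors and $d\ge\operatorname{polylog}r$ it uses an optimal $O(dnr)$ entries. Conversely, for Gaussian factors and $d\ll\log r/\log\log r$, we prove that low-degree polynomials need $r^{2-o(1)}$ noiseless entries under every nonadaptive sampling pattern, although $O(dnr\log d)$ entries determine the tensor.
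\end{abstract}

\section{Introduction}

Suppose that we may read entries of our choice from an order-$d$ tensor $\calT\in\R^{n\times\cdots\times n}$ of CP-rank $r$, and wish to recover the others in polynomial time. Haselby, Iwen, Karnik and Wang \cite{deli} showed that well placed samples avoid the $n^{d/2}$ cost associated with uniform sampling. With adaptivity, they come within a logarithmic factor of the number of parameters. Their method needs $r\le n$, which is a very small part of the useful range of ranks when $d$ is large. Does the freedom to choose samples also remove the gap between statistics and computation at larger ranks? We find that the answer depends on how $d$ compares with $\log r$.

\subsection{Notation and Preliminaries}
We write
\[
\calT=\sum_{\ell=1}^r X_\ell,\qquad X_\ell(z)=\prod_{k=1}^d A^{(k)}_{z_k,\ell}\quad (z\in[n]^d),
\]
with factor matrices $A^{(k)}\in\R^{n\times r}$ and $n\ge2$. When their first rows have no zeros, we remove the scaling ambiguity by setting $\lambda_\ell=X_\ell(1,\dots,1)$ and $\bar A^{(k)}_{i,\ell}=A^{(k)}_{i,\ell}/A^{(k)}_{1,\ell}$. Our assumptions involve only the $\lambda_\ell$ and the numbers
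\[
\theta_{k\ell}=\log\big|\bar A^{(k)}_{2,\ell}\big|,\qquad
p_{k\ell}=\frac{|A^{(k)}_{1,\ell}|}{|A^{(k)}_{1,\ell}|+|A^{(k)}_{2,\ell}|}.
\]
An algorithm \emph{recovers $\calT$ to accuracy $\varepsilon$} if, up to a permutation of the terms, it returns each $\lambda_\ell$ with relative error at most $\varepsilon$, and each row $b$ of each $\bar A^{(k)}$ with $\ell_\infty$ error at most $\varepsilon(1+\|b\|_\infty)$. Running times count operations on real numbers. Logarithms are natural unless a base is shown.

\subsection{Prior Results}

\subsubsection{Completion from Chosen Entries}
Following \cite{ks,sandwich}, the algorithms of \cite{deli} complete a few slices, apply Jennrich's algorithm \cite{lra}, and solve linear systems. For bounded coherence they use $O(nr\log r+dnr)$ adaptive samples or $O(dnr^2\log n+nr\log^2n)$ nonadaptive samples. A related method based on slices appears in \cite{srt}. Other designs include crosses \cite{cross}, fibers \cite{sdl} and wedges \cite{wedge}. Tensor train cross interpolation \cite{tt} applies at any rank and uses $O(dnr^2)$ entries.

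\subsubsection{Overcomplete Tensors}
Random order-$3$ tensors of rank up to nearly $n^{3/2}$ can be completed from about $rn^{3/2}$ uniform samples \cite{ms,kp}. At higher orders one can group modes before applying Jennrich's algorithm \cite{bcmv}. Together with the linear systems of \cite{deli}, this completes a generic tensor of rank $r\le n^{\lfloor(d-1)/2\rfloor}$ from $2r^2+dnr$ entries. All of the polynomial-time guarantees for unstructured continuous factors that we know of use $\Omega(r^2)$ entries.

\subsubsection{Peeling}
Isolating a term, subtracting it and repeating is the basis of sparse Fourier and Hadamard transforms \cite{hikp,shv}. Those algorithms isolate terms by filtering or aliasing, which works because the terms are characters of a group. General rank one tensors have no such structure, so we isolate them by magnitude.

\subsubsection{Low-Degree Lower Bounds}
The failure of low-degree polynomial estimators is standard evidence of computational hardness \cite{sw}. Wein \cite{wein} proved that they cannot find the largest component of a fully observed random symmetric tensor when $r\gg n^{d/2}$. For $d\in\{3,4\}$, Jha, Mazzali and Xu \cite{jmx} reach $r\ll n^{d/2}D^{d/2-1}$ in time $n^{\widetilde O(D)}$, and they report a matching degree-$D$ lower bound for $D\le n^{1/3}$. The model in which a polynomial reads an arbitrary pattern fixed in advance was studied for planted clique by Mardia, Verchand and Wein \cite{mvw}.

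\subsection{Main Contributions}
We give a nonadaptive polynomial-time algorithm whose sample complexity is nearly linear in $r$, for ranks that may be exponential in $d$. Its assumptions are deterministic, and no factor matrix needs full column rank. With one additional adaptive round, the number of samples is the parameter count plus a term independent of $n$, and the output is stable under small noise.

We also show that, for low-degree polynomials, the requirement on the order is necessary up to a factor of about $\log\log r$. At smaller orders no nonadaptive pattern improves on the exponent $2$ of Jennrich's algorithm. For Gaussian factors the two results give the following picture, which Theorem~\ref{thm:gauss} makes precise.

\begin{center}
\begin{tabular}{lll}
Order & Sufficient in polynomial time & Necessary\\ \hline
$d\ll\log r/\log\log r$ & $2r^2+dnr$ (known methods) & $r^{2-o(1)}$ at low degree, for every pattern\\
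$d\gg\log r$ & $dnr^{1+o(1)}$ & $\Omega(dnr)$, by counting parameters\\
$d\ge\log^{17}r$ & $O(dnr)$ & $\Omega(dnr)$, by counting parameters
\end{tabular}
\end{center}

The lower bound does not cover adaptive sampling or arbitrary polynomial-time algorithms. Our constants are large and unoptimized, and we make no claim about practical performance.

Section~\ref{sec:binary} explains the peeling procedure on a $2\times\cdots\times2$ subtensor. Section~\ref{sec:main} states the main results. Section~\ref{sec:general} weakens the assumptions so that they cover Gaussian and smoothed factors. All proofs are given in the appendices.

\section{Binary Tensors}
\label{sec:binary}
Most of the work takes place on the cube $Q=\{1,2\}^m\times\{1\}^{d-m}$, where $m\le d$ is at least of order $\log r$. Let $f$ denote the values observed on $Q$.

A \emph{product function} is a nowhere zero function on $Q$ of the form $\prod_{k\le m}a_k(z_k)$. For product functions $X,Y$ put $\Delta(X,Y)=\max_Q|\log(X/Y)|$ if $X/Y>0$ everywhere, and $\Delta(X,Y)=\infty$ otherwise. This distance can be computed in $O(m)$ operations.

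The \emph{cross} $\calC(x)$ consists of $x\in Q$ and its neighbors $x^{(1)},\dots,x^{(m)}\in Q$, where $x^{(k)}$ differs from $x$ only in coordinate $k$. If $g$ has no zero on $\calC(x)$, then exactly one product function agrees with $g$ there:
\[
\Pi_xg(z)=g(x)\prod_{k:\,z_k\ne x_k}\frac{g(x^{(k)})}{g(x)}.
\]
Given weights $w\in[0,\infty)^r$, we say that term $\ell$ \emph{$K$-dominates} on a set if $w_\ell>0$ and
\[
\sum_{j\ne\ell}w_j|X_j|\le w_\ell|X_\ell|/K
\]
at every point of the set. The procedure rests on three observations.
\begin{enumerate}
\item If the terms are pairwise separated, then \emph{whatever the weights}, a random cross has a good chance of being dominated by one term (Lemma~\ref{lem:dom}). Interpolation on that cross approximates the term.
\item Subtracting an approximation with relative error $w_\ell$ leaves a residual of size at most about $w_\ell|X_\ell|$. The first observation then gives a cross on which we either find a new term or improve an old one.
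\item Several terms together can imitate a product function on a cross. We therefore test each proposal on nearby random crosses. With high probability one of them is dominated, and this rules out imitations.
\end{enumerate}

The algorithm takes as input $r$ and numbers $L,\rho,\Gamma,\alpha$, which appear in the theorems below. It sets
\begin{equation}\label{eq:par}
\begin{gathered}
\xi=\frac{200L}{\rho\alpha},\qquad t=\lceil\xi^2\log r\rceil,\qquad m=\lceil\xi^6\log r\rceil,\qquad \gamma=\frac{1}{10^4m},\qquad K=10^6m^2,\\
q=\tfrac14r^{-2\alpha},\qquad W=1+\log\Gamma+2Lm\log r,\qquad S=\lceil4rW/q\rceil,\qquad s=\lceil q^{-1}\log(r^2S)\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[H]
\caption{Peeling, with $R$ final sweeps}\label{alg:peel}
\begin{algorithmic}[1]
\State Draw $S$ independent \emph{stations}. A station consists of a uniform $x\in Q$ and points $y_1,\dots,y_s\in Q$, each obtained from $x$ by redrawing its first $t$ coordinates uniformly and independently. Sample $\calC(x)$ and the \emph{test crosses} $\calC(y_1),\dots,\calC(y_s)$.
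\State Start with an empty list $\calL$ of pairs $(Y_\ell,w_\ell)$. Reserve a slot $0$ for new terms, with $w_0=1$.
\For{each station in turn, while $|\calL|<r$}
 \For{$\ell\in\calL\cup\{0\}$}
  \State Set $g=f-\sum_{j\in\calL\setminus\{\ell\}}Y_j$ and $Y'_\ell=\Pi_xg$. Skip this slot if $g$ has a zero on $\calC(x)$.
  \State If $\ell\ne0$ and $\Delta(Y'_\ell,Y_\ell)>2w_\ell$, skip this slot.
  \State Accept $\ell$ if, at every point of every test cross of the station,
  \begin{equation}\label{eq:test}
  |g-Y'_\ell|+\sum_{j\in\calL\setminus\{\ell\}}w_j|Y_j|\le\gamma w_\ell|Y'_\ell| .
  \end{equation}
 \EndFor
 \State For each accepted $\ell\in\calL$, replace $(Y_\ell,w_\ell)$ by $(Y'_\ell,w_\ell/4)$. If $0$ was accepted, append $(Y'_0,1/4)$.
\EndFor
\State Let $\hat\zeta=\min_{\ell,z\in Q}|Y_\ell(z)|/K$. For each $\ell$, find a sampled cross $\calC(z_\ell)$ on which
\begin{equation}\label{eq:anchor}
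\hat\zeta+\sum_{j\ne\ell}w_j|Y_j|\le240\gamma w_\ell|Y_\ell| .
\end{equation}
\State Repeat $R$ times: replace every $Y_\ell$ simultaneously by $\Pi_{z_\ell}\big(f-\sum_{j\ne\ell}Y_j\big)$.
\State \Return $Y_1,\dots,Y_r$ and $z_1,\dots,z_r$.
\end{algorithmic}
\end{algorithm}

All sample locations are drawn in the first line, so Algorithm~\ref{alg:peel} is nonadaptive.

\section{Main Results}
\label{sec:main}
Once the terms are known on $Q$, the rest of the factors can be found from linear systems, as in \cite{deli}. Write $z[k\to i]$ for $z$ with its $k$th coordinate replaced by $i$. For $z\in Q$ we have $z[k\to1]\in\calC(z)$ and
\begin{equation}\label{eq:fiber}
\calT(z[k\to i])=\sum_{\ell=1}^rX_\ell(z[k\to1])\,\bar A^{(k)}_{i,\ell}.
\end{equation}
Our two algorithms differ only in which points $z$ they use.

\begin{algorithm}[H]
\caption{Tensor Onion}\label{alg:onion}
\begin{algorithmic}[1]
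\State Run Algorithm~\ref{alg:peel}, and estimate $\lambda_\ell$ by $Y_\ell(1,\dots,1)$.
\State \emph{Nonadaptive version:} let $Z$ consist of $M=\lceil200r/q\rceil$ independent uniform points of $Q$.
\Statex \emph{Adaptive version:} let $Z=(z_1,\dots,z_r)$.
\For{$k\in[d]$ and $i=2,\dots,n$}
 \State Sample the entries $z[k\to i]$ for $z\in Z$.
 \State Solve \eqref{eq:fiber} for the row $\bar A^{(k)}_{i,:}$ by least squares over $z\in Z$, with $Y_\ell$ in place of $X_\ell$.
\EndFor
\end{algorithmic}
\end{algorithm}

In the next two theorems the modes are first permuted at random. The notation $\widetilde O$ hides constants depending on $\kappa,\rho_0$, and powers of $\log r$ and $\log(3+\log\Gamma)$.

\begin{theorem}\label{thm:non}
For all $\kappa\ge1$ and $\rho_0\in(0,1]$ there is a constant $C$ with the following property. Let $r\ge C$, $\alpha\in[1/\log r,1]$ and $d\ge C\alpha^{-6}\log r$. Assume that
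\begin{enumerate}
\item[(a)] $\kappa^{-1}\le|A^{(k)}_{2,\ell}/A^{(k)}_{1,\ell}|\le\kappa$ for all $k,\ell$;
\item[(b)] $\frac1d\sum_{k=1}^d(p_{k\ell}-p_{kj})^2\ge\rho_0$ for all $\ell\ne j$;
\item[(c)] $|\lambda_\ell/\lambda_j|\le\Gamma$ for all $\ell,j$.
\end{enumerate}
Then nonadaptive Tensor Onion, with $L=\max\{1,\log\kappa\}$ and $\rho=\rho_0/2$, reads
\[
O(dnr^{1+2\alpha})+\widetilde O\big(r^{1+4\alpha}(1+\log\Gamma)\big)
\]
entries. With probability at least $1-4/r$, it recovers $\calT$ from them to any accuracy $\varepsilon\in(0,1)$, in time polynomial in $d$, $n$, $r$, $\log\Gamma$ and $\log(1/\varepsilon)$.
\end{theorem}

The samples do not depend on $\varepsilon$, so the completion is exact in the limit. Taking $\alpha=1/\log r$ gives $O(dnr)+\widetilde O(r(1+\log\Gamma))$ samples whenever $d\ge C\log^7r$. Taking $\alpha$ to be a small constant allows ranks up to $e^{cd}$, for a constant $c>0$, even when $n=2$.

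Assumption (b) is a quantitative relative of the Kruskal rank assumption in \cite{deli}, averaged over the modes. It concerns pairs of terms only. Rows $3,\dots,n$ of the factor matrices are arbitrary.

\begin{theorem}\label{thm:ada}
Under the assumptions of Theorem~\ref{thm:non}, suppose that the samples come from $\calT+\calE$, where $\calE$ is any fixed tensor with
\[
\|\calE\|_\infty\le\frac{\eta}{K}\min_{\ell,\;z\in\{1,2\}^d}|X_\ell(z)|,\qquad 0\le\eta\le1 .
\]
Then adaptive Tensor Onion reads $rd(n-1)+\widetilde O(r^{1+4\alpha}(1+\log\Gamma))$ entries in two rounds. With probability at least $1-4/r$, it recovers $\calT$ to accuracy $2\max\{\eta,2^{-R}\}$.
\end{theorem}

For comparison, the model has $rd(n-1)+r$ parameters.

We next turn to small orders. In the following theorem $\E\calT_\omega^2=r$ for every entry $\omega$, so the estimator $0$ has mean squared error $r$.

\begin{theorem}\label{thm:low}
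Let the entries of the factor matrices be independent copies of a symmetric random variable with variance $1$ and absolute value at most $B$. Let $\Omega\subset[n]^d$ be any set of $N$ entries, with $1\le N\le n^d/2$. For each $\omega\notin\Omega$, let $P_\omega$ be any real polynomial of degree at most $D$ in the observations $\calT_\Omega$. Then
\[
\frac1{n^d-N}\sum_{\omega\notin\Omega}\E\big(P_\omega(\calT_\Omega)-\calT_\omega\big)^2
\ \ge\ r\left(1-10^{10}B^{8d}D^{\max\{d-2,2\}}\frac{N}{r^2}\right).
\]
\end{theorem}

By conditioning, the bound also holds for random patterns independent of $\calT$. For $d\ge4$ its threshold is $N\approx r^2/D^{d-2}$. Substituting $N\approx n^d$ gives $r\approx n^{d/2}D^{d/2-1}$, the form of the tradeoff found in \cite{jmx} for fully observed tensors.

\begin{theorem}\label{thm:gauss}
Let the factor entries be independent standard Gaussians, with $n,d\le r\le n^{\lfloor(d-1)/2\rfloor}$ and $r\to\infty$.
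\begin{enumerate}
\item[(i)] Almost surely, $\calT$ is determined by a fixed set of $O(dnr\log d)$ entries. Jennrich's algorithm and linear systems recover it from a fixed set of at most $2r^2+dnr$ entries.
\item[(ii)] Let $d=o(\log r/\log\log r)$, and fix $\delta,c>0$. For every pattern of at most $r^{2-\delta}$ entries, polynomials of degree at most $\log^cr$ have average mean squared error at least $(1-o(1))r$ on the unobserved entries.
\item[(iii)] If $d/\log r\to\infty$, nonadaptive Tensor Onion recovers $\calT$ in polynomial time from $dnr^{1+o(1)}$ entries, with probability $1-O(1/r)$. If $d\ge\log^{17}r$, then $O(dnr)$ entries suffice.
\end{enumerate}
\end{theorem}

For example, at order $5$ and rank $n^2$ the tensor is determined by $O(n^3)$ entries. Low-degree polynomials need $n^{4-o(1)}$ entries, however the pattern is designed.

\section{General Results}
\label{sec:general}
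Gaussian factors do not satisfy assumption (a) of Theorem~\ref{thm:non} with constant $\kappa$. The next theorem permits occasional large ratios. Theorems~\ref{thm:non} and \ref{thm:ada} are deduced from it.

\begin{theorem}\label{thm:gen}
Let $r\ge3$, $L\ge1$, $\rho\in(0,1]$, $L/\rho\le r$ and $\alpha\in[1/\log r,1]$. Use the parameters \eqref{eq:par}, and let $d\ge m$. Assume that, for all $\ell\ne j$,
\begin{enumerate}
\item[(a)] $|\theta_{k\ell}|\le L\log r$ for $k\le m$, and $\sum_{k\le t}|\theta_{k\ell}|\le Lt$;
\item[(b)] $\sum_{k\le h}(p_{k\ell}-p_{kj})^2\ge\rho h$ for $h=t$ and for $h=m$;
\item[(c)] $\lambda_\ell\ne0$ and $|\lambda_\ell/\lambda_j|\le\Gamma$.
\end{enumerate}
Put $N_0=S(s+1)(m+1)=O(r^{1+4\alpha}mW\log(rW))$ and $\zeta=\min_{\ell,z\in Q}|X_\ell(z)|/K$. Each of the following holds with probability at least $1-3/r$.
\begin{enumerate}
\item[(i)] The nonadaptive version reads at most $N_0+Mdn$ entries of $\calT$. For every $\varepsilon\in(0,1)$, it recovers $\calT$ to accuracy $\varepsilon$ with $R=O(rW+\log(1/\varepsilon))$.
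\item[(ii)] Let $\calE$ be fixed, with $\|\calE\|_\infty\le\eta\zeta$ and $0\le\eta\le1$. The adaptive version reads at most $N_0+rd(n-1)$ entries of $\calT+\calE$, and recovers $\calT$ to accuracy $2\max\{\eta,2^{-R}\}$.
\end{enumerate}
Both versions run in time polynomial in $d,n,r,\log\Gamma$ and $R$.
\end{theorem}

\begin{proposition}\label{prop:rand}
Let the factor entries be independent, with densities bounded by $\phi$ and second moments at most $1$. There are $L,\rho,r_0$, depending only on $\phi$, such that the following holds for $r\ge r_0$, $\alpha\in[1/\log r,1]$ and $d\ge m$. Assumptions (a) and (b) of Theorem~\ref{thm:gen} are satisfied with probability at least $1-1/r$.
\end{proposition}

The entries need not be centered or identically distributed. After rescaling, the proposition therefore covers arbitrary bounded factors perturbed by Gaussian noise of fixed variance.

\appendix

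\section{Analysis of Tensor Onion}

\subsection{Proof of Theorem~\ref{thm:gen}}
We treat both versions together, so $f=\sum_\ell X_\ell+\calE$ on $Q$, with $|\calE|\le\eta\zeta\le\zeta$. ``Dominates'' will mean ``$K$-dominates''. The proof uses Lemmas~\ref{lem:interp} and \ref{lem:dom} of Appendix~\ref{sec:lemmas}, and the elementary bound
\begin{equation}\label{eq:close}
|X-Y|\le2\Delta(X,Y)\min\{|X|,|Y|\}\qquad\text{when }\Delta(X,Y)\le1 .
\end{equation}
By (a) and (c), any two of the values $|X_\ell(z)|$ with $\ell\in[r]$ and $z\in Q$ have ratio at most $G:=\Gamma r^{2Lm}=e^{W-1}$.

\subsubsection{Finding dominated crosses}
For every fixed nonzero $w\in[0,\infty)^r$, we claim the following.
\begin{enumerate}
\item[(D1)] Fix any $x\in Q$, and obtain $y$ by redrawing its first $t$ coordinates. With probability at least $q$, some term dominates on $\calC(y)$.
\item[(D2)] Let $x\in Q$ be uniform. With probability at least $q$, a single term dominates on all crosses $\calC(y)$ such that $y$ agrees with $x$ outside the first $t$ coordinates.
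\end{enumerate}
By (a), passing to a neighbor changes $|X_\ell|$ by a factor of at most $r^L$. Changing the first $t$ coordinates changes it by a factor of at most $e^{Lt}$. For (D1) it thus suffices to have $Kr^{2L}$-domination at $y$. For (D2) it suffices to have $Kr^{2L}e^{2Lt}$-domination at $x$.

We apply Lemma~\ref{lem:dom} in dimensions $t$ and $m$. In dimension $t$, the factors from the fixed coordinates are absorbed into the weights. Since $\xi\le200r^2$, we have $m\le200^6r^{13}$. The two hypotheses of the lemma on $H$ then follow from
\begin{align*}
H_1&:=\log(4r^5Kr^{2L})\le200L\log r\le\rho\alpha\sqrt{t\log r},\\
H_2&:=H_1+2Lt\le5L\xi^2\log r\le\rho\alpha\sqrt{m\log r}.
\end{align*}
This proves (D1) and (D2).

\subsubsection{Showing that accepted proposals are correct}
We maintain a matching of the listed functions with distinct true terms, and so regard $\calL$ as a subset of $[r]$. Let $U=[r]\setminus\calL$, let $f_U=\sum_{u\in U}X_u$, and put $w_u=1$ for $u\in U$. The invariant is that every $\ell\in\calL$ satisfies
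\begin{enumerate}
\item[(I1)] $\Delta(Y_\ell,X_\ell)\le w_\ell\le1/4$;
\item[(I2)] $\zeta+\sum_{j\in[r]\setminus\{\ell\}}w_j|X_j|\le120\gamma w_\ell|X_\ell|$ on some sampled cross.
\end{enumerate}
Consider a station at which the invariant holds and $U\ne\emptyset$. To slot $0$ attach the weight vector that is $1$ on $U$ and $0$ elsewhere. If a slot $\ell\in\calL$ is not skipped, then $\delta:=\Delta(Y'_\ell,X_\ell)\le3w_\ell\le3/4$. To this slot attach the vector that is $\delta$ at $\ell$, $1$ on $U$, and $0$ elsewhere.

These vectors depend on $x$ and on the earlier stations, but not on $y_1,\dots,y_s$. Call the station \emph{faithful} if, for each attached vector, some term dominates on some test cross. There are at most $r$ slots. By (D1), the conditional probability that the station is not faithful is at most $re^{-qs}\le1/(rS)$.

Assume that the station is faithful and that slot $\ell$ is accepted. Write $Y'=Y'_\ell$ and $X_0=0$. By \eqref{eq:test}, \eqref{eq:close} and (I1), on every test cross
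\begin{equation}\label{eq:T}
|X_\ell+f_U+\calE-Y'|\le2\gamma w_\ell|Y'|,\qquad
\sum_{j\in\calL\setminus\{\ell\}}w_j|X_j|\le2\gamma w_\ell|Y'| .
\end{equation}
In the following cases, all pointwise inequalities are on a test cross that is dominated for the vector attached to $\ell$. Recall that $\zeta\le|X_u|/K$ for every $u$.

\emph{Case 1: $\ell=0$.} Some $u\in U$ dominates, so $\zeta+\sum_{j\in U\setminus\{u\}}|X_j|\le2|X_u|/K$. Now \eqref{eq:T} gives $|Y'|\le2|X_u|$, and then
\[
|Y'-X_u|\le6\gamma|X_u|,\qquad \zeta+\sum_{j\ne u}w_j|X_j|\le6\gamma|X_u| .
\]
By Lemma~\ref{lem:interp}, $\Delta(Y',X_u)\le24m\gamma\le1/4$. We match $Y'$ with $u$. Both (I1) and (I2) hold for $u$ with its new weight $1/4$.

In the remaining cases $\ell\in\calL$. Then $|Y'|\le3|X_\ell|$, so both right sides in \eqref{eq:T} are at most $6\gamma w_\ell|X_\ell|$.

\emph{Case 2: $\ell\in\calL$ and some $u\in U$ dominates.} Here $\delta|X_\ell|+\sum_{j\in U\setminus\{u\}}|X_j|\le|X_u|/K$. By \eqref{eq:close},
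\[
|X_\ell+f_U+\calE-Y'|\ge(1-3/K)|X_u|\ge|X_u|/2 .
\]
Hence $|X_u|\le12\gamma w_\ell|X_\ell|$. It follows that $\delta\le12\gamma w_\ell$ and $\zeta+\sum_{j\in U}|X_j|\le24\gamma w_\ell|X_\ell|$.

\emph{Case 3: $\ell\in\calL$ and $\ell$ dominates.} Since $U\ne\emptyset$, we have $\zeta+\sum_{j\in U}|X_j|\le2\delta|X_\ell|/K$. Thus \eqref{eq:T} gives $|Y'/X_\ell-1|\le6\gamma w_\ell+2\delta/K$. By Lemma~\ref{lem:interp},
\[
\delta\le24m\gamma w_\ell+8m\delta/K .
\]
As $K\ge16m$, this yields $\delta\le48m\gamma w_\ell$ and $\zeta+\sum_{j\in U}|X_j|\le6\gamma w_\ell|X_\ell|$.

In Cases 2 and 3 we conclude that $\delta\le w_\ell/4$. Adding the second inequality of \eqref{eq:T} gives $\zeta+\sum_{j\ne\ell}w_j|X_j|\le30\gamma w_\ell|X_\ell|$. These are (I1) and (I2) for the new weight $w_\ell/4$.

Decreasing the other weights cannot spoil (I2). Therefore a faithful station preserves the invariant, even if several slots are accepted at once.

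\subsubsection{Listing all $r$ terms}
Call a station \emph{good} if the event in (D2) holds for the current weights $w$. Given the past, this has probability at least $q$. Let $\ell$ be the dominating term at a good station. Since $U\ne\emptyset$, on the crosses of the station we have $w_\ell|X_\ell|\ge|X_u|$ for $u\in U$. In particular,
\[
w_\ell\ge1/G\qquad\text{and}\qquad\zeta\le w_\ell|X_\ell|/K .
\]

Consider slot $\ell$ if $\ell\in\calL$, and slot $0$ otherwise. Let $g$ and $Y'$ be the functions formed for this slot. On $\calC(x)$ and all test crosses, $|g-X_\ell|\le3w_\ell|X_\ell|/K$. Lemma~\ref{lem:interp} gives $\Delta(Y',X_\ell)\le12mw_\ell/K\le w_\ell$, so the slot is not skipped. The left side of \eqref{eq:test} is at most
\[
\frac{3+24m+2}{K}\,w_\ell|X_\ell|\le\frac{58m}{K}\,w_\ell|Y'|\le\gamma w_\ell|Y'| ,
\]
so the slot is accepted.

Thus every good and faithful station divides by $4$ some weight that was at least $1/G$. This can happen at most $r(1+\log_4G)\le rW$ times.

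After the list is complete, or after an unfaithful station, declare all later stations good. The number of good stations then stochastically dominates a $\operatorname{Bin}(S,q)$ variable, whose mean is at least $4rW$. By Chernoff's bound, it exceeds $rW$ except with probability $e^{-rW/2}\le1/r$. An unfaithful station occurs with probability at most $1/r$. With probability at least $1-2/r$, the loop therefore ends with $\calL=[r]$ and the invariant intact. We assume this from now on.

\subsubsection{Refining the terms without new samples}
By (I1), $|Y_j|$ and $\hat\zeta$ are within a factor $e^{1/4}$ of $|X_j|$ and $\zeta$. Hence (I2) provides a cross satisfying \eqref{eq:anchor}. Conversely, any cross satisfying \eqref{eq:anchor} has
\begin{equation}\label{eq:anchor2}
\zeta+\sum_{j\ne\ell}w_j|X_j|\le480\gamma w_\ell|X_\ell| .
\end{equation}
Suppose that $\Delta(Y_j,X_j)\le\sigma w_j$ for all $j$, where $\eta\le\sigma\le1$. On $\calC(z_\ell)$, \eqref{eq:close} and \eqref{eq:anchor2} give
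\[
\Big|f-\sum_{j\ne\ell}Y_j-X_\ell\Big|\le960\gamma\sigma w_\ell|X_\ell| .
\]
By Lemma~\ref{lem:interp}, one sweep produces $\Delta(Y_\ell,X_\ell)\le3840m\gamma\sigma w_\ell\le\sigma w_\ell/2$. After $R$ sweeps,
\begin{equation}\label{eq:final}
\Delta(Y_\ell,X_\ell)\le\sigma w_\ell\quad\text{for all }\ell,\qquad\text{where now }\sigma=\max\{\eta,2^{-R}\}.
\end{equation}
In particular, each $\lambda_\ell$ is found with relative error at most $\sigma$.

\subsubsection{Solving for the factor matrices}
\emph{Adaptive version.} Fix $k$ and $i$, let $b=\bar A^{(k)}_{i,:}$, and write $z'_\ell=z_\ell[k\to1]$. By \eqref{eq:anchor2}, the matrix with entries $w_jY_j(z'_\ell)/(w_\ell Y_\ell(z'_\ell))$ differs from the identity by at most $1/2$ in the $\ell_\infty$ operator norm. The system therefore has a unique solution $\hat b$. By \eqref{eq:fiber}, \eqref{eq:anchor2} and \eqref{eq:final},
\[
\Big|\sum_jY_j(z'_\ell)(\hat b_j-b_j)\Big|
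\le\sigma\zeta+2\sigma\|b\|_\infty\sum_jw_j|X_j(z'_\ell)|
\le3\sigma(1+\|b\|_\infty)\,w_\ell|Y_\ell(z'_\ell)| .
\]
Inverting gives $|\hat b_j-b_j|\le6\sigma w_j(1+\|b\|_\infty)\le2\sigma(1+\|b\|_\infty)$.

\emph{Nonadaptive version.} Here $\eta=0$. Fix $k$, and let $V$ be the $M\times r$ matrix with entries $X_\ell(z[k\to1])/(K\zeta)$, for $z\in Z$. Their absolute values lie in $[1,G]$.

Expose the rows one at a time, selecting some of them. While fewer than $r$ are selected, take a unit vector $c$ orthogonal to the selected rows. Apply (D2) with weights $|c_j|$. With probability at least $q$, the next row $v$ satisfies
\[
|\langle c,v\rangle|\ge\tfrac12\max_j|c_jv_j|\ge\frac1{2\sqrt r},
\]
and in that case we select it. We obtain $r$ rows except with probability $e^{-Mq/8}\le e^{-25r}$. All $k>m$ give the same matrix, so the total failure probability is at most $(m+1)e^{-25r}\le1/r$.

Each selected row is at distance at least $1/(2\sqrt r)$ from the span of the earlier ones. The selected submatrix thus has determinant at least $(2\sqrt r)^{-r}$ in absolute value, and norm at most $rG$. Hence
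\[
\sigma_{\min}(V)\ge(2\sqrt r)^{-r}(rG)^{1-r}=e^{-O(rW)} .
\]
Let $\hat V$ be the same matrix formed from the $Y_\ell$. By \eqref{eq:final}, $\|\hat V-V\|\le2^{-R}G\sqrt{Mr}$. When this is at most $\sigma_{\min}(V)/2$, the least squares solution satisfies
\[
\|\hat b-b\|_2=\|\hat V^\dagger(V-\hat V)b\|_2\le\frac{2\|\hat V-V\|}{\sigma_{\min}(V)}\|b\|_2 .
\]
Thus $R=O(rW+\log(1/\varepsilon))$ gives accuracy $\varepsilon$.

\subsubsection{Counting samples and operations}
The failure probabilities add up to at most $3/r$. Algorithm~\ref{alg:peel} reads at most $N_0$ entries, and the linear systems use at most $|Z|d(n-1)$ more. The tests and the search for the $z_\ell$ take $O(N_0r^2m)$ operations. The sweeps take $O(Rr^2m^2)$, and the linear systems take $O(dn|Z|r(r+m))$. Since $m\le d$ and $L\le r$, the running time is polynomial. \qed

\subsection{Proof of Theorems~\ref{thm:non} and \ref{thm:ada}}
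Take $L=\max\{1,\log\kappa\}$ and $\rho=\rho_0/2$. If $C$ is large, then $L/\rho\le r$ and $m\le d$. Assumptions (a) and (c) of Theorem~\ref{thm:gen} are immediate.

Chernoff's bound holds for sampling without replacement \cite{hoeff}. After the random permutation, each inequality in assumption (b) therefore fails with probability at most $e^{-\rho_0t/8}$. The union of these events has probability at most $2r^2e^{-\rho_0t/8}\le1/r$. Finally, $m=O(\log^7r)$, so $N_0=\widetilde O(r^{1+4\alpha}(1+\log\Gamma))$. \qed

\subsection{Proof of Proposition~\ref{prop:rand}}
Each entry $a$ has $\E|a|^{1/2}\le1$ and $\E|a|^{-1/2}\le1+4\phi$. Hence $\E e^{|\theta_{k\ell}|/2}\le c:=2+8\phi$. Markov's inequality gives
\[
\P\{|\theta_{k\ell}|>L\log r\}\le cr^{-L/2},\qquad
\P\Big\{\sum_{k\le t}|\theta_{k\ell}|>Lt\Big\}\le(ce^{-L/2})^t .
\]
For $r\ge L/\rho$ we have $m\le200^6r^{13}$, and always $t\ge\log r$. If $L$ is large in terms of $\phi$, a union bound shows that (a) fails with probability at most $1/(2r)$.

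For (b), write $p_{k\ell}=|a|/(|a|+|a'|)$. Outside an event of probability at most $1/4+2/9$, we have $|a|\le3$ and $1/(8\phi)\le|a'|\le3$. In this range, the derivative of $p_{k\ell}$ in $|a|$ is at least $1/(288\phi)$. Put $\delta=1/(4608\phi^2)$, and condition on $a'$ and $p_{kj}$. The values of $|a|\le3$ with $|p_{k\ell}-p_{kj}|\le\delta$ form an interval of length at most $576\phi\delta$, which has probability at most $1/4$. Therefore
\[
\P\{|p_{k\ell}-p_{kj}|>\delta\}\ge1-\tfrac14-\tfrac29-\tfrac14>\tfrac14 .
\]
These events are independent over $k$. By Hoeffding's inequality, at least $h/8$ of the first $h$ occur, except with probability $e^{-h/32}$. With $\rho=\delta^2/8$, assumption (b) fails with probability at most $2r^2e^{-t/32}\le1/(2r)$. \qed

\section{The Lower Bound and Gaussian Tensors}

\subsection{Proof of Theorem~\ref{thm:low}}
We may assume that the right side is positive, so that $D\le r$. As in \cite{wein}, we bound correlations using orthogonal functions of the hidden terms, since the observations have no convenient orthogonal basis. Here the coefficients come from a change of variables in the moment generating function.

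Let $X$ be distributed as one rank one term, and write $X_\omega$ for its entries. They are orthonormal and have mean zero. Call a tuple $(\omega_0,\dots,\omega_j)$ of entries \emph{even} if, in each mode, each index occurs an even number of times. The moment $\E[X_{\omega_0}\cdots X_{\omega_j}]$ vanishes unless the tuple is even, and its absolute value is at most $B^{d(j+1)}$. In an even tuple, $\omega_0$ is determined by the other entries: in each mode, its index is the only one that occurs an odd number of times among them.

\subsubsection{Reducing to a power series}
For $u\in\R^\Omega$ define
\[
\varphi(u)=\E e^{\langle u,X\rangle},\qquad g_\omega(u)=\frac{\E[X_\omega e^{\langle u,X\rangle}]}{\varphi(u)}\quad(\omega\in[n]^d).
\]
The analytic map $u\mapsto v=(g_\omega(u))_{\omega\in\Omega}$ fixes $0$, and its derivative there is the identity. It thus has a local analytic inverse $u(v)$. For $\omega\notin\Omega$ write
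\[
F_\omega(v)=g_\omega(u(v))=\sum_{\beta}F_{\omega,\beta}\,v^\beta .
\]
For a multi-index $\beta$ of degree $k\le r$, list its elements $\omega_1,\dots,\omega_k$ with multiplicity. Put $(r)_k=r(r-1)\cdots(r-k+1)$, and define the U-statistic
\[
U_\beta=\frac1{(r)_k}\sum_{\ell_1,\dots,\ell_k\text{ distinct}}\ \prod_{i=1}^kX_{\ell_i}(\omega_i).
\]
Independence of the terms shows that the $U_\beta$ are orthogonal, with $\E U_\beta^2=\beta!/(r)_k$. It also gives
\[
\E[U_\beta e^{\langle u,\calT\rangle}]=\varphi(u)^rv^\beta,\qquad
\E[\calT_\omega e^{\langle u,\calT\rangle}]=r\varphi(u)^rF_\omega(v).
\]
Let $Z_\omega=r\sum_{|\beta|\le D}F_{\omega,\beta}U_\beta$. Then $\E[(\calT_\omega-Z_\omega)e^{\langle u,\calT\rangle}]=O(\|u\|^{D+1})$ near $0$. So $\calT_\omega-Z_\omega$ is orthogonal to every polynomial of degree at most $D$ in $\calT_\Omega$, and
\begin{equation}\label{eq:mse}
\E(P_\omega-\calT_\omega)^2=r-2\E[P_\omega Z_\omega]+\E P_\omega^2\ge r-\E Z_\omega^2 .
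\end{equation}
Since $(r)_k\ge(r/e)^k$,
\begin{equation}\label{eq:Z}
\sum_{\omega\notin\Omega}\E Z_\omega^2\le r^2\sum_{k\le D}(e/r)^k\Sigma_k,\qquad
\Sigma_k:=\sum_{\omega\notin\Omega}\sum_{|\beta|=k}\beta!\,F_{\omega,\beta}^2 .
\end{equation}

\subsubsection{Expanding in trees}
Regard $u$ and $v$ as vectors in $\R^{[n]^d}$ supported on $\Omega$, and $F=(F_\omega)$ as a vector supported on $\Omega^c$. For odd $j\ge3$, define multilinear maps by
\[
\Phi_j(a_1,\dots,a_j)_\omega=\frac1{j!}\E\Big[X_\omega\prod_{i=1}^j\langle a_i,X\rangle\Big],\qquad
\Psi_j(a_1,\dots,a_j)_\omega=\frac{(a_1)_\omega}{(j-1)!}\E\prod_{i=2}^j\langle a_i,X\rangle .
\]
The coefficient arrays of both maps are supported on even $(j+1)$-tuples and bounded by $B^{d(j+1)}/(j-1)!$. This remains true after restricting the output to $\Omega$ or to $\Omega^c$. Expanding both sides of $g_\omega\varphi=\E[X_\omega e^{\langle u,X\rangle}]$ gives
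\begin{align*}
u&=v+\sum_j\Big(\Psi_j(v,u,\dots,u)-\Phi_j(u,\dots,u)\big|_\Omega\Big),\\
F&=\sum_j\Big(\Phi_j(u,\dots,u)\big|_{\Omega^c}-\Psi_j(F,u,\dots,u)\Big).
\end{align*}
As series in $v$, neither $u$ nor $F$ has a constant term. These identities therefore express each homogeneous part through parts of lower degree.

Substituting repeatedly writes the degree-$k$ part of $F$ as a signed sum over plane rooted trees with $k$ leaves. The leaves carry $v$. Each internal node $a$ has an odd number $j_a\ge3$ of children and is marked $\Phi$ or $\Psi$. Each marked tree occurs at most once, and
\[
\sum_a(j_a-1)=k-1 .
\]
Only odd $k\ge3$ occur. A tree has fewer than $k/2$ internal nodes and fewer than $3k/2$ nodes in all. So there are at most $4^{3k/2}2^{k/2}\le12^k$ marked trees.

Write the contribution of a tree $\tau$ to $F_{\omega_0}$ as $\pm\sum c_\tau(\omega_0,\dots,\omega_k)v_{\omega_1}\cdots v_{\omega_k}$, where $c_\tau$ is an array on $\Omega^c\times\Omega^k$. Each monomial $v^\beta$ arises from $k!/\beta!$ ordered tuples. The Cauchy--Schwarz and triangle inequalities then give
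\begin{equation}\label{eq:Sigma}
\Sigma_k\le k!\,144^k\max_\tau\|c_\tau\|_2^2 .
\end{equation}

\subsubsection{Bounding one tree for an arbitrary pattern}
Add an edge above the root, and call it and the $k$ leaf edges \emph{outer}. An entry of $c_\tau$ fixes the labels $\omega_0,\dots,\omega_k$ of the outer edges. It is a sum, over labels of the inner edges, of products of node coefficients. By evenness, the label above a node is determined by the labels below it. At most one summand is therefore nonzero. Since $j_a+1\le2(j_a-1)$ and $B\ge1$,
\begin{equation}\label{eq:sup}
\|c_\tau\|_\infty\le B^{2d(k-1)}\prod_a\frac1{(j_a-1)!}.
\end{equation}

We next count the nonzero entries. For each of them, at each node $a$ and in each mode, there is a perfect matching of the $j_a+1$ incident edges that pairs equal indices. There are $\prod_a(j_a!!)^d$ possible systems of matchings. Fix one. In each mode, the matchings join the edges into paths. A tree has no cycles, so each path connects two distinct outer edges. We thus obtain, for each mode, a perfect matching of $\{0,\dots,k\}$ along which the indices of $\omega_0,\dots,\omega_k$ agree.

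The number of tuples in $\Omega^c\times\Omega^k$ with these agreements is a full contraction of the indicator tensor of $\Omega^c$ with $k$ copies of the indicator tensor of $\Omega$. Each index is shared by two different tensors. By Cauchy--Schwarz, contracting two tensors along all their shared indices gives a tensor whose Frobenius norm is at most the product of their norms. Merging the tensors one at a time bounds the count by $|\Omega^c|^{1/2}N^{k/2}$. (This is a case of Finner's inequality \cite{finner}.) Together with \eqref{eq:sup}, it gives
\[
\|c_\tau\|_2^2\le B^{4d(k-1)}\,|\Omega^c|^{1/2}N^{k/2}\prod_a\frac{(j_a!!)^d}{((j_a-1)!)^2}.
\]

\subsubsection{Summing over degrees}
Let $\mu=\max\{d/2-1,1\}$. We have $j!!\le j^{(j-1)/2}$ and $(j-1)!\ge(j/e)^{j-1}$, so the last product is at most $(e^2k^{\mu-1})^{k-1}$. Also $k!\le k^{k-1}$ and $N\le|\Omega^c|$. For $k\le D$, \eqref{eq:Sigma} now gives
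\[
\Sigma_k\le144^k\big(e^2B^{4d}D^\mu\sqrt N\big)^{k-1}|\Omega^c| .
\]
Put $\varrho=6\cdot10^4B^{4d}D^\mu\sqrt N/r$. The right side in the theorem is positive, so $\varrho^2\le1/2$. For $k\ge3$ we have $(144e)^ke^{2(k-1)}\le(6\cdot10^4)^{k-1}$. Hence \eqref{eq:Z} yields
\[
\frac1{r|\Omega^c|}\sum_{\omega\notin\Omega}\E Z_\omega^2\le\sum_{k\ge3\text{ odd}}\varrho^{k-1}\le2\varrho^2\le10^{10}B^{8d}D^{2\mu}\frac N{r^2}.
\]
Averaging \eqref{eq:mse} over $\omega\notin\Omega$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
\textbf{(i)} Both arguments are standard. Treat the factor entries $A$ as indeterminates, and let $\mathbb F\subset\R(A)$ be the field generated by the entries of $\calT$. Choose entries $\calT_{\Omega_0}$ that form a transcendence basis of $\mathbb F$, so that $|\Omega_0|\le dnr$. Extend them by a set $A'$ of factor entries to a transcendence basis of $\R(A)$. By B\'ezout's theorem,
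\[
[\mathbb F:\R(\calT_{\Omega_0})]=[\mathbb F(A'):\R(\calT_{\Omega_0},A')]\le[\R(A):\R(\calT_{\Omega_0},A')]\le d^{dnr}.
\]
Adjoining an entry of $\calT$ that lies outside the current field at least halves the remaining degree. At most $dnr(1+\log_2d)$ entries therefore generate $\mathbb F$. Every other entry is a rational function of them, with a denominator that is almost surely nonzero.

For the algorithm, let $d'=\lfloor(d-1)/2\rfloor$, and choose $I\subset[n]^{d'}$ of size $r$ containing $\mathbf 1=(1,\dots,1)$. Sample the $r\times r\times2$ subtensor $I\times I\times\{1,2\}$, fixing any remaining mode to $1$. Distinct monomials are linearly independent, so its first two factor matrices are almost surely invertible. The columns of the third are almost surely pairwise independent. Under these conditions Jennrich's algorithm \cite{lra} returns the restrictions of the $X_\ell$ to the subtensor. Now use \eqref{eq:fiber}, which is valid for every $z$. Take the $r$ points of $I\times\{\mathbf 1\}$ when $k>d'$, and those of $\{\mathbf 1\}\times I$ when $k\le d'$, padded with ones. These systems are invertible, and they use at most $dnr$ more entries.

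\textbf{(ii)} Here $N\le r^2\le n^d/2$, and we may assume $N\ge1$. Condition on all factor entries being at most $10\sqrt{\log r}$ in absolute value. There are at most $r^3$ entries, so this event has probability $1-o(1)$. The conditioned entries are independent and symmetric, with a variance $\sigma^2$ satisfying $\sigma^{2d}=1-o(1)$. After rescaling, Theorem~\ref{thm:low} applies with
\[
B^{8d}D^{\max\{d-2,2\}}=e^{O(d\log\log r)}=r^{o(1)} .
\]
The conditional mean squared error is thus at least $(1-o(1))r$. Squared errors are nonnegative, so the same holds without conditioning.

\textbf{(iii)} The logarithm of the absolute value of a Gaussian is subexponential, and $d\ge\log r$. By Bernstein's inequality, assumption (c) of Theorem~\ref{thm:gen} holds with $\log\Gamma=O(\sqrt{d\log r})$, except with probability $1/r$. Proposition~\ref{prop:rand} gives (a) and (b) with absolute constants $L,\rho$.

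Choose $\alpha=\max\{1/\log r,(C\log r/d)^{1/6}\}$, with $C$ large enough that $m\le d$. Then $\alpha\to0$, and Theorem~\ref{thm:gen}(i) uses $dnr^{1+o(1)}$ entries. If $d\ge\log^{17}r$, then $\alpha=1/\log r$ for large $r$. In that case $M=O(r)$ and $m=O(\log^7r)$, so
\[
N_0=O\Big(r\log^8r\,\big(\sqrt{d\log r}+\log^8r\big)\Big)=O(dr).
\]
The total is $O(dnr)$. \qed

\section{Auxiliary Lemmas}
\label{sec:lemmas}

\begin{lemma}\label{lem:interp}
Let $X$ be a product function, and suppose that $|g/X-1|\le\delta\le1/2$ on $\calC(x)$. Then $\Delta(\Pi_xg,X)\le4m\delta$. If $g$ is itself a product function, then $\Delta(g,X)\le4m\delta$.
\end{lemma}
\begin{proof}
On the cross, $\psi=\log(g/X)$ satisfies $|\psi|\le2\delta$. If $z$ differs from $x$ in the coordinates $J$, then
\[
\log\frac{\Pi_xg(z)}{X(z)}=\sum_{k\in J}\psi(x^{(k)})-(|J|-1)\psi(x),
\]
which is at most $4m\delta$ in absolute value. For a product function, $\Pi_xg=g$.
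\end{proof}

The next lemma is the main estimate behind the algorithm. Its conclusion resembles the padding bounds for random metric partitions \cite{mn}, but here the partition is deterministic and the point is random.

\begin{lemma}\label{lem:dom}
Let $r\ge2$, $K'\ge1$ and $\rho,\alpha\in(0,1]$. Let $X_1,\dots,X_r$ be product functions on $\{1,2\}^h$ such that $\sum_{k\le h}(p_{k\ell}-p_{kj})^2\ge\rho h$ for all $\ell\ne j$. Suppose that
\[
H:=\log(4r^5K')\le\rho\alpha\sqrt{h\log r}.
\]
Then, for every nonzero $w\in[0,\infty)^r$, some term $K'$-dominates at a uniformly random point with probability at least $r^{-2\alpha}/4$.
\end{lemma}
\begin{proof}
The sets
\[
G_\ell=\{x:\ w_\ell|X_\ell(x)|>rK'w_j|X_j(x)|\text{ for all }j\ne\ell\}
\]
are disjoint, and term $\ell$ $K'$-dominates on $G_\ell$. We first show that they are large under slightly biased measures, and then remove the bias.

Put $\pi=H/(\rho h)$. The hypothesis and $H\ge\log r$ give $\pi\le1$ and $\pi^2h\le\alpha^2\log r$. Let $J\subset[h]$ contain each coordinate independently with probability $\pi$, and choose $x_{J^c}$ uniformly. Given these choices, write
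\[
w_j|X_j(x)|=Z_j\nu_j(x_J),
\]
where $Z_j\ge0$ and $\nu_j$ is the product of the distributions $(p_{kj},1-p_{kj})$ over $k\in J$.

Let $\ell$ maximize $Z_\ell$. If $x\notin G_\ell$, then $\nu_\ell(x_J)\le rK'\nu_j(x_J)$ for some $j\ne\ell$. At such a point $\nu_\ell\le\sqrt{rK'\nu_\ell\nu_j}$. Summing over $x_J$ gives
\[
\nu_\ell\{x_J:x\notin G_\ell\}\le\sqrt{rK'}\sum_{j\ne\ell}\prod_{k\in J}\beta_{k\ell j},
\qquad \beta_{k\ell j}:=\sqrt{p_{k\ell}p_{kj}}+\sqrt{(1-p_{k\ell})(1-p_{kj})}.
\]
Whichever index is the maximizer, it follows that
\begin{equation}\label{eq:bc}
\sum_{\ell=1}^r\nu_\ell\{x_J:x\in G_\ell\}\ge1-\sqrt{rK'}\sum_{\ell\ne j}\prod_{k\in J}\beta_{k\ell j},
\end{equation}
where the last sum is over all ordered pairs. Since $\beta_{k\ell j}\le\sqrt{1-(p_{k\ell}-p_{kj})^2}\le1-(p_{k\ell}-p_{kj})^2/2$,
\[
\E_J\prod_{k\in J}\beta_{k\ell j}=\prod_{k\le h}\big(1-\pi(1-\beta_{k\ell j})\big)\le e^{-\pi\rho h/2}=e^{-H/2}.
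\]
Let $\mu_\ell$ be the product measure whose $k$th marginal is $(1-\pi)(\frac12,\frac12)+\pi(p_{k\ell},1-p_{k\ell})$. Averaging \eqref{eq:bc} over $J$ and $x_{J^c}$ gives
\[
\sum_\ell\mu_\ell(G_\ell)\ge1-r^2\sqrt{rK'}\,e^{-H/2}=\tfrac12 .
\]

The density of $\mu_\ell$ with respect to the uniform measure $\P$ is a product of independent factors $1\pm\pi(2p_{k\ell}-1)$. Bonami's two-point inequality \cite{bonami} states that $\|1+c\epsilon\|_a\le(1+(a-1)c^2)^{1/2}$ for a uniform sign $\epsilon$, real $c$ and $a\ge2$. With $a=1+1/\alpha$, the density has $L^a$ norm at most $e^{\pi^2h/(2\alpha)}\le r^{\alpha/2}$. H\"older's inequality gives $\mu_\ell(G_\ell)\le r^{\alpha/2}\P(G_\ell)^{1/(1+\alpha)}$. By convexity,
\[
\sum_\ell\P(G_\ell)\ge r^{-\alpha}\sum_\ell\mu_\ell(G_\ell)^{1+\alpha}\ge r^{-2\alpha}\Big(\sum_\ell\mu_\ell(G_\ell)\Big)^{1+\alpha}\ge\tfrac14r^{-2\alpha}.\qedhere
\]
\end{proof}

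\begin{thebibliography}{99}
\bibitem{bcmv} A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014.
\bibitem{bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{deli} C. Haselby, M. Iwen, S. Karnik and R. Wang. Tensor Deli: Tensor completion for low CP-rank tensors via random sampling. arXiv:2403.09932.
\bibitem{sandwich} C. Haselby, S. Karnik and M. Iwen. Tensor Sandwich: Tensor completion for low CP-rank tensors via adaptive random sampling. arXiv:2307.01297.
\bibitem{hikp} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly optimal sparse Fourier transform. \emph{STOC}, 2012.
\bibitem{hoeff} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
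\bibitem{jmx} A. V. Jha, D. Mazzali and J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.
\bibitem{kp} B. Kivva and A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
\bibitem{ks} A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013.
\bibitem{lra} S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
\bibitem{wedge} H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: Efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
\bibitem{mvw} J. Mardia, K. A. Verchand and A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.
\bibitem{mn} M. Mendel and A. Naor. Ramsey partitions and proximity data structures. \emph{J. Eur. Math. Soc.} 9, 2007.
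\bibitem{ms} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem{tt} I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.} 432, 2010.
\bibitem{shv} R. Scheibler, S. Haghighatshoar and M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{sw} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{srt} P. Shah, N. Rao and G. Tang. Optimal low-rank tensor recovery from separable measurements: Four contractions suffice. arXiv:1505.04085.
\bibitem{sdl} M. S{\o}rensen and L. De Lathauwer. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. \emph{SIAM J. Matrix Anal. Appl.} 40, 2019.
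\bibitem{wein} A. S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023. arXiv:2211.05274.
\bibitem{cross} A. Zhang. Cross: Efficient low-rank tensor completion. \emph{Ann. Statist.} 47, 2019.
\end{thebibliography}
\end{document}
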